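# Every Finite Oriented Matroid Is Realizable over an Ordered Ring

Claude

*Autonomous unpublished manuscript*

## Abstract

A matrix $A$ over a totally ordered ring gives a primal family of sign vectors, from the columns $Ax$, and a dual family, from the rows $y$ with $yA=0$. Over an ordered division ring these families form an oriented matroid, but many oriented matroids do not arise in this way. We show that over ordered rings every finite one does. More generally, any two orthogonal families on a finite set which contain zero and are closed under negation and composition come from a matrix with two columns, provided the primal family has a member with no zero entry.

For $2\le r<n$ we construct a single subring of the free ring $\mathbb Z\langle s,t\rangle$, and a single $n\times r$ matrix over it, which realizes every uniform oriented matroid of rank $r$ on $n$ elements as the ordering of the subring varies. This gives a $3\times3$ Tucker tableau of fractions on which the least-index Simplex Algorithm, with its ratio test read from signs, cycles without degeneracy. Finally, an oriented matroid program is Euclidean if and only if it has a realization over an ordered ring in which every vertex has an objective value in the ring. The realizations are homogeneous: basis submatrices need not be invertible over the ordered ring.

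## Notation and Conventions

| Symbol | Meaning |
|---|---|
| $R$ | an ordered ring: unital and totally ordered, with positives closed under sums and products |
| $E$ | a finite set |
| $A$, $A_e$ | a matrix in $R^{E\times r}$, and its row $e$ |
| $\mathcal X(A)$ | $\{\operatorname{sgn}(Ax):x\in R^r\}$ |
| $\mathcal Y(A)$ | $\{\operatorname{sgn}y:y\in R^E,\ yA=0\}$ |
| $X\circ X'$ | composition: its entry $e$ is $X_e$ if $X_e\ne0$, and $X'_e$ otherwise |
| $X\perp Y$ | orthogonality: the products $X_eY_e$ are all zero or include both signs |

Signs are identified with $1,-1,0$. Matrices act on the left of columns, and passing to the opposite ring gives the left modules of [Chi13].

# 1 Introduction: Signs, Classical and Abstract

## 1.1 The Goal

Chih [Chi13] sorts the classical facts of affine programming by the scalars that they need. Tucker's Key Equation and Weak Duality hold over every ordered ring. For finite programs over an ordered division ring, he builds on Bartl's Farkas Lemma [Bar07] to obtain Strong Duality, an oriented matroid structure and a terminating Simplex Algorithm.

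His counterexamples over other rings ([Chi13, §2.5], [Chi15]) use a non-invertible element, as in the constraint $2x\le1$ over $\mathbb Z$. Such an obstruction disappears when the program is homogenized, as in [Chi13, Remark 6.2.5], since denominators can then be cleared. One might hope that the division ring results extend to all ordered rings in homogeneous form. Our goal is to determine how far this is from true.

- Which primal and dual sign patterns occur over ordered rings?
- Does it help if the ordered ring lies in a division ring, so that pivoting is possible?
- When can the vertices be given objective values?

## 1.2 Earlier Realizations

In homogeneous form, the Key Equation says that $yA=0$ implies $\sum_ey_e(A_ex)=0$. Thus $\mathcal X(A)$ and $\mathcal Y(A)$ are orthogonal.

**Definition 1.2.1.** A matrix $A$ *realizes* an oriented matroid $\mathcal M$ on $E$ if $\mathcal X(A)$ is the set of covectors of $\mathcal M$ and $\mathcal Y(A)$ is its set of vectors.

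Over $\mathbb R$ this is the usual notion, going back to Rockafellar [Roc69]. Commutative ordered rings give nothing new, by passage to the field of fractions and Tarski's transfer principle. Division rings do not give everything. The Vámos matroid is orientable [BLV78], but it has no representation over a division ring, or even over a skew partial field, where the nonzero circuit coefficients must be units [PvZ11, Theorem 3.34]. The fuzzy rings of Dress [Dre86] and the hyperfields used by Baker and Bowler [BB19] cover all oriented matroids, but they give up the ring axioms.

Our construction descends from Malcev's domain that lies in no division ring [Mal37], and from the orderings of such examples by Chehata [Che53] and Vinogradov [Vin53]. We owe to them the idea of imposing relations between products and ordering the normal forms. Non-Euclidean programs, and nondegenerate cycling in abstract oriented matroids, are due to Edmonds, Fukuda and Mandel [Fuk82], [Man82].

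## 1.3 Summary of Results

We show that every orthogonal pair of families satisfying the closure and full-support hypotheses of Theorem 3.3.1 occurs over some ordered ring. For such families, the Key Equation is the only restriction on signs. In particular, every finite oriented matroid is realizable (Corollary 3.3.2).

Uniform oriented matroids with $2\le r<n$ are realizable, with $r$ columns, over ordered subrings of $\mathbb Z\langle s,t\rangle$ (Theorem 4.3.1). It follows that the termination theorem [Chi13, Theorem 7.5.2] fails for ordered subrings of division rings, when the ratio test is read from signs (Theorem 5.3.1). Lastly, a realization with objective values in the ring exists exactly for the Euclidean programs (Theorem 5.4.1).

# 2 Tools

## 2.1 Oriented Matroids

We use four standard facts, all found in [BLVS+99].

**(O1)** The covectors are the sign vectors orthogonal to all circuits. Each covector is a composition of cocircuits that agree with it on their supports. The dual statements also hold.

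**(O2)** Sign each circuit and cocircuit of a matroid by a pair of opposite sign vectors. If every signed circuit is orthogonal to every signed cocircuit, these are the circuits and cocircuits of an oriented matroid.

**(O3)** An alternating sign function $\chi$, nonzero on all $r$-tuples of distinct elements, is the chirotope of a uniform oriented matroid if the terms of each three-term Grassmann–Plücker relation receive both signs. If $B$ is an ordered basis, $b\in B$, and $Y$ is a circuit in $B\cup\{e\}$, then $-Y_eY_b=\chi(B)\chi(B_{b\to e})$.

**(O4)** Oriented matroids of rank two are realizable over $\mathbb R$.

**Lemma 2.1.1.** *If $\mathcal X(A)$ contains the cocircuits of $\mathcal M$ and $\mathcal Y(A)$ contains its circuits, then $A$ realizes $\mathcal M$ over $R$ and over every ordered extension ring of $R$.*

*Proof.* By orthogonality and (O1), every member of $\mathcal X(A)$ is a covector. Conversely, a given covector is obtained by adding columns $Ax$ for the cocircuits that agree with it. The argument for $\mathcal Y(A)$ is the same. $\square$

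## 2.2 Ordered Rings from Tables

An order on a finite dimensional $\mathbb Q$-space is *lexicographic* if there is a totally ordered basis such that each nonzero vector has the sign of its leading coefficient. Given such orders on $V'\subseteq V$ and on $V/V'$, we get one on $V$ by consulting the quotient first. Given such orders on $V$ and $W$, the dictionary order on pairs of basis vectors gives one on $V\otimes W$, with $\operatorname{sgn}(v\otimes w)=\operatorname{sgn}v\operatorname{sgn}w$.

Write $\epsilon_i$ for unit vectors and $\mathbf 1=\sum_i\epsilon_i$.

**Lemma 2.2.1.** *If $S$ is finite and $\delta\in\{\pm1\}^S$ takes both signs, then $\mathbb Q^S/\mathbb Q\mathbf 1$ has a lexicographic order in which each $\epsilon_i$ has sign $\delta_i$.*

*Proof.* Choose $i,k$ with $\delta_i=1$ and $\delta_k=-1$. Take the basis $\{\delta_l\epsilon_l:l\ne k\}$, with $\epsilon_i$ largest. Then $\epsilon_k=-\sum_{l\ne k}\epsilon_l$ is negative. $\square$

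**Definition 2.2.2.** A *table* consists of a finite poset of *objects*, a finite dimensional $\mathbb Q$-space $H(p,q)$ for each $p\prec q$, and associative bilinear products $H(p,q)\times H(q,q')\to H(p,q')$. It is *ordered* if each space has a lexicographic order and products of positives are positive.

A *shape* is a possibly empty sequence $\sigma=((p_1,q_1),\dots,(p_k,q_k))$ with $p_i\prec q_i$ and $q_i\ne p_{i+1}$. Put
$$R_\sigma=H(p_1,q_1)\otimes\cdots\otimes H(p_k,q_k),\qquad R(H)=\bigoplus_\sigma R_\sigma,$$
with $R_\emptyset=\mathbb Q$. To multiply two tensors we concatenate them, and if the two objects that meet are equal, we merge the adjacent factors using the table. This is associative: in a triple product the two merges interact only when the middle tensor has one factor, and then associativity of the table applies.

Identify $\sigma$ with the reduced word $p_1q_1^{-1}\cdots p_kq_k^{-1}$ in the free group $F$ on the objects. Then $R(H)$ is graded by $F$. Fix a total order on $F$ invariant under multiplication on both sides; free groups have such orders [Lam01, §6].

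**Proposition 2.2.3.** *If $H$ is an ordered table, then $R(H)$ has a ring ordering extending the orders of the spaces $H(p,q)$.*

*Proof.* Call a tensor of basis vectors a *word*. Order the words first by shape, and within a shape by the leftmost factor in which they differ. Give each element of $R(H)$ the sign of its leading coefficient. The positives are closed under sums.

The product of two words $b,c$ is positive. Let $b*c$ be its leading word. It suffices to prove that $*$ is strictly increasing in each argument. For then the leading term of any product comes from the leading terms of its factors.

Let $b<b'$. If their shapes differ, we use the invariance of the order on $F$. Otherwise, consider the leftmost factors $h<h'$ in which they differ. If these are not merged in multiplying by $c$, they remain the leftmost difference. Suppose they are merged with a basis vector $k$, say on the right. For every positive integer $N$ we have $h'-Nh>0$, so $h'k>Nhk>0$. Hence the leading basis vector of $h'k$ exceeds that of $hk$. The left-hand case is the same. $\square$

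# 3 Sign Patterns over Ordered Rings

## 3.1 Introduction

We build a ring containing a matrix $A$, together with primal and dual solutions of prescribed supports. The ring depends only on the supports. The signs are chosen afterwards, by ordering it.

## 3.2 The Ring of a Family of Supports

Fix $r\ge2$, and finite indexed families $\mathcal C,\mathcal D$ of nonempty subsets of $E$. The objects form four levels,
$$D\prec e\prec j\prec C\qquad(D\in\mathcal D,\ e\in E,\ j\in\{1,\dots,r\},\ C\in\mathcal C),$$
and objects on one level are incomparable. Let $G=\mathbb Q^r/\mathbb Q\mathbf 1$, and write $\bar v$ for the image of $v$ in $G$. Let $W_D=\mathbb Q^D/\mathbb Q\mathbf 1$, and write $w_e$ for the class of $\epsilon_e$.

The spaces between adjacent levels are $H(e,j)=\mathbb Qa_{ej}$, $H(j,C)=\mathbb Qx_{jC}$ and $H(D,e)=\mathbb Qy_{De}$. They are one dimensional, except that $y_{De}=0$ when $e\notin D$. The other spaces are
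$$H(D,j)=W_D,\qquad H(e,C)=\begin{cases}\mathbb Q^r,&e\in C,\\ G,&e\notin C,\end{cases}\qquad H(D,C)=\frac{W_D\otimes\mathbb Q^r}{\langle w_e\otimes\mathbf 1:e\in D\setminus C\rangle}.$$
The products, with $e\in D$ wherever $y_{De}$ appears, are
$$y_{De}a_{ej}=w_e,\qquad a_{ej}x_{jC}=\epsilon_j,\qquad w\,x_{jC}=w\otimes\epsilon_j,\qquad y_{De}\,v=w_e\otimes v.$$
They are well defined and associative.

Let $U=R(H)$ and $A=(a_{ej})$. Let $y_D$ be the row $(y_{De})_e$, and $x_C$ the column $(x_{jC})_j$. Then $y_DA=0$, and $A_ex_C$ is the class of $\mathbf 1$ in $H(e,C)$. Thus $y_D$ has support $D$, and $Ax_C$ has support $C$.

**Proposition 3.2.1.** *Let $X^C$ and $Y^D$ be sign vectors with supports $C$ and $D$, such that $X^C\perp Y^D$ for all $C,D$. Suppose some $T\in\{\pm1\}^E$ is orthogonal to every $Y^D$. Then $U$ has an ordering with*
$$\operatorname{sgn}(Ax_C)=X^C,\qquad\operatorname{sgn}y_D=Y^D,\qquad\operatorname{sgn}a_{ej}=T_e.$$

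*Proof.* Fix an ordered basis $(\beta_i)$ of $G$, and let $\gamma_j=\operatorname{sgn}\bar\epsilon_j$. This is nonzero since $r\ge2$. We order the table as follows.

1. Give $y_{De}$, $a_{ej}$, $x_{jC}$ the signs $Y^D_e$, $T_e$, $\gamma_j$.
2. Using Lemma 2.2.1 and $T\perp Y^D$, order $W_D$ so that $\operatorname{sgn}w_e=Y^D_eT_e$.
3. In $H(e,C)$ take lifts of the $T_e\beta_i$ as an ordered basis, adding $X^C_e\mathbf 1$ as the smallest basis vector if $e\in C$. Thus $\operatorname{sgn}v=T_e\operatorname{sgn}\bar v$ whenever $\bar v\ne0$.
4. The space $H(D,C)$ maps onto $W_D\otimes G$, which has the dictionary order. The kernel is
$$\big(W_D/\langle w_e:e\in D\setminus C\rangle\big)\otimes\mathbf 1\ \cong\ \mathbb Q^{C\cap D}/\mathbb Q\mathbf 1.$$
If $C\cap D\ne\emptyset$, use Lemma 2.2.1 and $X^C\perp Y^D$ to order the kernel so that $w_e\otimes\mathbf 1$ has sign $Y^D_eX^C_e$. Order $H(D,C)$ by consulting the quotient first.

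We check that signs multiply. For $y_{De}a_{ej}$ this is (2), and for $a_{ej}x_{jC}$ it is (3). If $w\ne0$, then $w\,x_{jC}$ has the nonzero image $w\otimes\bar\epsilon_j$, of sign $\gamma_j\operatorname{sgn}w$. If $\bar v\ne0$, then $y_{De}v$ has sign $Y^D_eT_e\operatorname{sgn}\bar v=Y^D_e\operatorname{sgn}v$. In the remaining case $e\in C$ and $v$ is a multiple of $\mathbf 1$, and $y_{De}\mathbf 1$ has sign $Y^D_eX^C_e$ by (4).

So the table is ordered, and Proposition 2.2.3 applies. $\square$

## 3.3 The Realization Theorem

**Theorem 3.3.1 (Realization Theorem).** *Let $\mathcal X,\mathcal Y\subseteq\{1,-1,0\}^E$ be orthogonal families which contain $0$ and are closed under negation and composition. Suppose some $T\in\mathcal X$ has no zero entry. Then for each $r\ge2$ there are an ordered ring $R$ and a matrix $A\in R^{E\times r}$ with*
$$\mathcal X(A)=\mathcal X,\qquad\mathcal Y(A)=\mathcal Y.$$

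*Proof.* Index $\mathcal C$ and $\mathcal D$ by the nonzero members of $\mathcal X$ and $\mathcal Y$, and order $R=U$ as in Proposition 3.2.1. Then $\mathcal X\subseteq\mathcal X(A)$ and $\mathcal Y\subseteq\mathcal Y(A)$. We prove the reverse inclusions.

*Primal signs.* Say that $x\in R^r$ has degree $\phi\in F$ if each $x_j$ is homogeneous of degree $j\phi$. Then $A_ex$ has degree $e\phi$. Every $x$ is a sum of such parts, and the order of the degrees $e\phi$ does not depend on $e$. Hence $\operatorname{sgn}(Ax)$ is the composition of the sign vectors given by the parts, in decreasing order of $\phi$. So we may assume that $x\ne0$ has a degree $\phi$.

Suppose that the reduced word $\phi$ begins with $k^{-1}$, for a column index $k$. Then $j\phi$ is not a shape for $j\ne k$. So only $x_k$ is nonzero, and $\operatorname{sgn}(Ax)=\pm T$.

Otherwise each $j\phi$ is reduced, so $\phi=C^{-1}\sigma$ for a shape $\sigma$. Then $x_j=x_{jC}m_j$ with $m_j\in R_\sigma$, and
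$$A_ex=\sum_j\epsilon_j\otimes m_j\in H(e,C)\otimes R_\sigma.$$
If all $m_j$ are equal, then $\operatorname{sgn}(Ax)=\pm X^C$. If not, then $\sum_j\bar\epsilon_j\otimes m_j$ is a nonzero element of $G\otimes R_\sigma$ which does not depend on $e$. Since words are compared from the left, (3) shows that the sign of $A_ex$ is $T_e$ times the sign of this element. So $\operatorname{sgn}(Ax)=\pm T$.

*Dual signs.* Say that $y$ has degree $\phi$ if each $y_e$ has degree $\phi e^{-1}$. The homogeneous parts of a solution of $yA=0$ are solutions, so as before we may assume that $y\ne0$ has a degree $\phi$.

If $\phi$ ended in a letter from $E$, then $y$ would have only one nonzero entry, which is impossible in a domain. Hence $\phi=\sigma D$ for a shape $\sigma$, and $y_e=m_ey_{De}$ with $m_e\in R_\sigma$. The equation $yA=0$ reads $\sum_{e\in D}m_e\otimes w_e=0$, which forces the $m_e$, for $e\in D$, to be equal. Thus $\operatorname{sgn}y=\pm Y^D$. $\square$

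**Corollary 3.3.2.** *Every finite oriented matroid is realized over some ordered ring, by a matrix with any prescribed number $r\ge2$ of columns.*

*Proof.* Delete the loops, apply Theorem 3.3.1 to the covectors and vectors, and restore the loops as zero rows. $\square$

**Example 3.3.3.** Let $E=\{1,2,3,4\}$. Let $\mathcal X$ consist of $0$ and the vectors in $\{\pm1\}^4$ with an even number of minus signs. Let $\mathcal Y$ consist of $0$ and those with an odd number. Take $A$ from Theorem 3.3.1.

A nonzero sign vector with a zero entry can be completed to a member of either family, so it is orthogonal to neither family. It therefore occurs as neither a primal nor a dual sign vector over any ordered extension ring. Consider:
$$\textbf{Maximize: }A_2x,\qquad\text{subject to: }A_1x\le0,\quad-A_1x\le0,\quad A_2x\le1.$$
Since $A_1x=0$ forces $Ax=0$, the optimum is $0$. The dual minimizes $y_3$, subject to $y\ge0$ and $(y_1-y_2)A_1+(y_3-1)A_2=0$. This forces $y_3=1$. So both optima are attained, and the duality gap is $1$ over *every* ordered extension ring.

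# 4 Realizations inside a Division Ring

## 4.1 Introduction

One might suspect that Corollary 3.3.2 depends on rings having no reasonable linear algebra. For uniform oriented matroids it does not.

Fix $2\le r<n$ and $E=\{1,\dots,n\}$. Let $\mathcal D$ consist of the $(r+1)$-subsets of $E$, and $\mathcal C$ of the complements of the $(r-1)$-subsets. These are the circuits and cocircuits of the uniform matroid. Every uniform oriented matroid of rank $r$ on $E$ supplies signs for Proposition 3.2.1, with $T$ any covector of full support. So each is realized by the same matrix $A$ over the same ring $U$, suitably ordered. In particular, $U$ is a domain.

## 4.2 A Commutative Model of the Table

Let $\alpha=(\alpha_{ej})$ be an $n\times r$ matrix of commuting indeterminates. Cramer's rule gives a row $\eta_D$ of signed $r\times r$ minors, with support $D$ and $\eta_D\alpha=0$. It also gives a column $\xi_C$ of signed $(r-1)\times(r-1)$ minors, with $\alpha_e\xi_C=0$ for $e\notin C$. Hence
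$$y_{De}\mapsto\eta_{De},\qquad a_{ej}\mapsto\alpha_{ej},\qquad x_{jC}\mapsto\xi_{jC}$$
defines linear maps $\theta:H(p,q)\to\mathbb Q[\alpha]$ that respect the products of the table.

**Lemma 4.2.1.** *The map $\theta$ is injective on each $H(p,q)$.*

*Proof.* We begin with $H(D,C)$. Suppose that, with rational coefficients,
$$\sum_{e\in D}\sum_j\lambda_{ej}\,\eta_{De}\,\alpha_{ej}\,\xi_{jC}=0.$$
Let $\mathcal L$ be the space of rational $n\times r$ matrices in which the rows indexed by $D$ add up to zero, and each row outside $C$ has entry sum zero.

Some member of $\mathcal L$ has all minors nonzero. Indeed, start from any rational matrix with that property, and multiply row $e\in D$ by its value of $\eta_{De}$ and column $j$ by its value of $\xi_{jC}$. Such matrices are therefore Zariski dense in $\mathcal L$.

At each of them, the kernels spanned by $\eta_D$ and $\xi_C$ are one dimensional and contain $\mathbf 1$. So $\eta_D$ (on $D$) and $\xi_C$ are nonzero multiples of $\mathbf 1$. Thus $\sum\lambda_{ej}\alpha_{ej}$ vanishes at these matrices, and hence on all of $\mathcal L$.

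Padding with zero rows, we see that $\lambda$ annihilates every $D\times r$ matrix whose columns, and whose rows in $D\setminus C$, have sum zero. So $\lambda$ is a combination of the indicators of these columns and rows. These are the defining relations of $H(D,C)$, so $\sum\lambda_{ej}w_e\otimes\epsilon_j=0$ there.

Since $U$ is a domain, a nonzero element of any other $H(p,q)$ can be multiplied by generators to give a nonzero element of some $H(D,C)$. So its image is nonzero as well. $\square$

## 4.3 The Embedding

Let $K$ be the Malcev–Neumann division ring over $\mathbb Q$ of the free group on $s,t$ [Lam01, §14]. It contains the group algebra, and hence $\mathbb Z\langle s,t\rangle$.

**Theorem 4.3.1 (One Matrix for All Uniform Oriented Matroids).** *For $2\le r<n$ there are a finitely generated subring $R_{n,r}\subseteq\mathbb Z\langle s,t\rangle$ and an $n\times r$ matrix $A$ over it such that:*

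1. *Every $r\times r$ submatrix of $A$ is invertible over $K$.*
2. *Under each ordering of $R_{n,r}$, the matrix $A$ realizes a uniform oriented matroid of rank $r$.*
3. *Every uniform oriented matroid of rank $r$ on $\{1,\dots,n\}$ arises from some ordering.*

*Proof.* Replace the $k$th indeterminate of $\alpha$ by $\omega^{d^k}$, with $d$ large. This substitution is injective on polynomials of degree less than $d$. So we may assume that $\theta$ maps each $H(p,q)$ injectively into $\omega\mathbb Q[\omega]$, that the generators go to $\mathbb Z[\omega]$, and that all minors of $\theta(A)$ are nonzero.

Assign distinct powers of two $\nu(p)$ to the objects. Let $N$ be the largest, and put $\omega=st^N$. For $h\in H(p,q)$ define
$$\iota(h)=t^{\nu(p)}\,\theta(h)\,t^{-\nu(q)}.$$
This lies in $\mathbb Q\langle s,t\rangle$, since every monomial of $\theta(h)$ ends in $t^N$. It respects the products of the table, and so extends to a ring homomorphism on $U$.

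We show that $\iota$ is injective. On a nonempty shape, it is the injective map $\theta\otimes\cdots\otimes\theta$ followed by
$$\omega^{k_1}\otimes\cdots\otimes\omega^{k_l}\ \mapsto\ t^{\nu(p_1)}\omega^{k_1}t^{\nu(p_2)-\nu(q_1)}\omega^{k_2}\cdots\omega^{k_l}t^{-\nu(q_l)},\qquad k_i\ge1.$$
The monomial on the right determines the shape and the $k_i$. Its first and last exponents of $t$ give $p_1$ and $q_l$. Between consecutive letters $s$, the exponent of $t$ is $N$ inside a power of $\omega$, and is $N+\nu(p_{i+1})-\nu(q_i)\ne N$ between two powers. Finally, a nonzero difference of two powers of two determines both of them. The empty shape goes to the constants, so $\iota$ is injective.

Identify $U$ with its image, and let $R_{n,r}$ be the subring generated by the $y_{De}$, $a_{ej}$ and $x_{jC}$.

For (1), the matrix $A$ is $\theta(A)$ with its rows and columns multiplied by units of $K$, and every $r\times r$ submatrix of $\theta(A)$ is invertible over the subfield $\mathbb Q(\omega)$.

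For (2), under any ordering the vectors $\pm\operatorname{sgn}y_D$ and $\pm\operatorname{sgn}(Ax_C)$ are orthogonal signings of the circuits and cocircuits of the uniform matroid. Apply (O2) and Lemma 2.1.1.

For (3), restrict the ordering of Proposition 3.2.1 to $R_{n,r}$ and apply Lemma 2.1.1. $\square$

# 5 Tucker Tableaux and the Simplex Algorithm

## 5.1 Introduction

An *oriented matroid program* $(\mathcal M,g,f)$ has an objective element $f$ and a homogenizing element $g\ne f$, which is not a loop. The other elements are *constraints*. A *vertex* is a cocircuit $X$ with $X_g=1$. A *line* is a flat $L$ of corank two with $g\notin L$.

By (O4), the covectors vanishing on $L$ with $X_g=1$ are the sign vectors of real affine functions $(\varphi_e(\lambda))_{e\in E}$ of one variable, with $\varphi_g=1$. The vertices on $L$ occur at the zeros of the nonconstant $\varphi_e$. A move from $\lambda$ to $\lambda'$ has the *direction*
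$$Z_e=\operatorname{sgn}\big(\varphi_e(\lambda')-\varphi_e(\lambda)\big),$$
which is a covector vanishing on $L\cup\{g\}$.

The program is *Euclidean* if no closed sequence of moves between vertices has $Z_f\ge0$ throughout and $Z_f>0$ at least once [BLVS+99, §10.5].

## 5.2 The Tucker Tableau

Order $R=R_{n,r}$ so that $A$ realizes a uniform $\mathcal M$ with chirotope $\chi$. Call $\tau\in K$ *signed* if
$$\tau=a^{-1}b=b'a'^{-1}\qquad\text{with } a,b,a',b'\in R,\quad a,a'>0.$$
Then $ba'=ab'$, so $\operatorname{sgn}b=\operatorname{sgn}b'$. This common sign is therefore independent of both representations, and we call it $\operatorname{sgn}\tau$.

Let $S$ be a set of $r-1$ constraints, and let $B=S\cup\{g\}$. By Theorem 4.3.1(1), the variables $z_e=A_ex$, for $x\in K^r$ with $z_g=1$, satisfy a unique system
$$z_e=\tau_{eg}+\sum_{b\in S}\tau_{eb}z_b\qquad(e\notin B).$$
This is the Tucker tableau at $S$, in equation form. The tableaux are related by the ordinary Tucker pivots in $K$.

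**Proposition 5.2.1.** *Every entry $\tau_{eb}$, with $b\in B$, is nonzero and signed, with sign $\chi(B)\chi(B_{b\to e})$.*

*Proof.* With $D=B\cup\{e\}$ and $E\setminus C=B\setminus\{b\}$, we have
$$\tau_{eb}=-y_{De}^{-1}y_{Db}=(A_ex_C)(A_bx_C)^{-1}.$$
Now apply (O3). $\square$

These formulas also show that after the pivot exchanging $b\in S$ with $e$, the new entries satisfy
$$\operatorname{sgn}\tau'_{bg}=-\operatorname{sgn}\tau_{eb}\operatorname{sgn}\tau_{eg},\qquad\operatorname{sgn}\tau'_{fe}=\operatorname{sgn}\tau_{fb}\operatorname{sgn}\tau_{eb}.\tag{5.1}$$

A tableau is *feasible* if $\tau_{eg}$ is positive for every constraint $e\notin S$. The least-index Simplex Algorithm repeats two steps.

I. Choose the least $b\in S$ with $\tau_{fb}$ positive.

II. Exchange $b$ with a constraint $e$ such that $\tau_{eb}$ is negative and the new tableau is feasible.

Step II is the ratio test read from signs, as in [Chi13, Remark 7.3.2]. Over an ordered division ring it is the minimum ratio test. At most one $e$ qualifies. Otherwise three feasible vertices would lie on the line $S\setminus\{b\}$, and the constraint defining the middle one would be negative at another.

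## 5.3 A Counterexample to Termination

The oriented matroid below is a version of the eight-element example of Edmonds, Fukuda and Mandel. What is new is that its cycle is performed by actual pivots in a division ring.

**Theorem 5.3.1 (Nondegenerate Cycling).** *There are an ordering of $R_{8,4}$ and a feasible $3\times3$ tableau over $K$ to which steps I and II return after six pivots. All entries of all the tableaux are nonzero and signed.*

*Proof.* Consider the eight real linear forms in $v_0,\dots,v_3$:
$$u_i=v_i-v_0,\qquad l_i=v_i+v_0\quad(i=1,2,3),\qquad g=v_1+v_2+v_3,\qquad f=g+2v_0.$$
Each of the four pairs $\{u_i,l_i\}$, $\{f,g\}$ has $v_0$ in its span. Modulo $v_0$, the pairs become four forms of which any three are independent. So the six unions of two pairs are dependent, and a 4-set containing exactly one pair is independent. A 4-set meeting every pair is also independent, for if $v_i=\pm v_0$ for $i=1,2,3$, then $f$ and $g$ are odd multiples of $v_0$.

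Thus exactly six determinants vanish, and any two of them share at most two forms. In a three-term Grassmann–Plücker relation, determinants from different terms share three forms. So at most one term vanishes, and the nonzero terms have both signs. By (O3), every choice of nonzero signs for the six determinants gives a uniform oriented matroid. It is realized over $R_{8,4}$ by Theorem 4.3.1.

With the indices $1,2,3$ read cyclically, put
$$S_i=\{u_i,l_i,l_{i+1}\},\qquad S_i'=\{u_i,u_{i+1},l_{i+1}\}.$$
The real tableau at $S_i$ is
$$\begin{aligned}u_{i+1}&=\boxed0+u_i-l_i+l_{i+1},\\ l_{i+2},\,u_{i+2}&=1-u_i-l_{i+1}\pm\tfrac12(l_i-u_i),\\ f&=1-u_i+l_i,\end{aligned}$$
and the real tableau at $S_i'$ is
$$\begin{aligned}l_i&=u_i-u_{i+1}+l_{i+1},\\ l_{i+2},\,u_{i+2}&=1-u_i-l_{i+1}\pm\tfrac12(l_{i+1}-u_{i+1}),\\ f&=1+\boxed0\,u_i-u_{i+1}+l_{i+1}.\end{aligned}$$
By Proposition 5.2.1, each nonzero real entry has the same sign as the corresponding entry over $K$. The boxed entries correspond to the sets $\{u_i,l_i,u_{i+1},l_{i+1}\}$ and $\{f,g,u_{i+1},l_{i+1}\}$, which are the six vanishing determinants. Choose their signs to make all boxed entries positive.

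Then $S_i$ is feasible. Exchanging $l_i$ with $u_{i+1}$ is a pivot on a negative entry, and it leads to $S'_i$. By (5.1) the constant term of $l_i$ is then positive, so $S_i'$ is feasible.

At $S'_i$, exchanging $u_i$ with $l_{i+2}$ is a pivot on a negative entry, and it leads to $S_{i+1}$. By (5.1) the objective coefficient of $l_{i+2}$ is then negative.

So the only positive objective coefficient at $S_i$ is that of $l_i$, while at $S'_i$ the positive ones are those of $u_i$ and $l_{i+1}$. Number the $u$'s before the $l$'s. The algorithm is forced to follow
$$S_1\to S_1'\to S_2\to S_2'\to S_3\to S_3'\to S_1.\qquad\square$$

## 5.4 Objective Values

The termination proof in [Chi13] compares the objective values of successive tableaux. In Theorem 5.3.1 these values lie in $K$, to which the ordering does not extend. We now determine when they can be placed in the ordered ring.

**Theorem 5.4.1.** *For a finite oriented matroid program $(\mathcal M,g,f)$, the following are equivalent:*

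*(a) The program is Euclidean.*

*(b) Some matrix $A$ over an ordered ring $R$ realizes $\mathcal M$ so that each vertex $X$ equals $\operatorname{sgn}(Ax)$ for an $x$ with $A_fx=z(X)\,A_gx$, where $z(X)\in R$.*

*(c) The same holds with every $z(X)\in\mathbb Z$.*

*Proof.* Clearly (c) implies (b).

**(b) $\Rightarrow$ (a).** It suffices to show that a move from $X$ to $X'\ne X$, along a line $L$ with direction $Z$, satisfies
$$\operatorname{sgn}\big(z(X')-z(X)\big)=Z_f.\tag{5.2}$$
If $X_f=0$, then both sides equal $X'_f$. Otherwise choose a basis $I$ of $L$, and an element $e$ with $X_e=0\ne X'_e$. Then $I\cup\{e,g\}$ is a basis avoiding $f$. Let $Y$ be the circuit in $I\cup\{e,g,f\}$ with $Y_f=1$, and take $y$ with $yA=0$ and $\operatorname{sgn}y=Y$.

Let $x,x'$ represent $X,X'$. From $yAx=0$ we get $y_g=-y_fz(X)$. Then $yAx'=0$ gives
$$y_f\big(z(X')-z(X)\big)A_gx'=-y_eA_ex'.$$
So the left side of (5.2) is $-Y_eX'_e$. Since $Z\perp Y$, $Z$ vanishes on $I\cup\{g\}$, and $Z_e=X'_e$, the right side is the same.

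**(a) $\Rightarrow$ (c).** Identify vertices joined by moves with $Z_f=0$. The increasing moves then form an acyclic directed graph, so some integer function $z$ satisfies (5.2). Replace $z(X)$ by $0$ if $X_f=0$, and by $z(X)+NX_f$ otherwise, with $N$ large. This preserves (5.2) and gives $\operatorname{sgn}z(X)=X_f$.

*Dual values.* Let $Y$ be a circuit with $Y_f=1$ and $Y_g\ne0$, and let $J$ be the rest of its support. The set $J\cup\{g\}$ is independent. The vertices vanishing on $J$ are those vanishing on $B\setminus\{g\}$ for some basis $B\supseteq J\cup\{g\}$. Any two such bases are joined by exchanges that keep $J\cup\{g\}$. An exchange fixes the vertex or moves it along a line containing $J$, and in the latter case $Z\perp Y$ gives $Z_f=0$. So $z$ has a single value $\zeta_Y$ on these vertices. By orthogonality, $\operatorname{sgn}\zeta_Y=-Y_g$.

*Weak duality.* We claim that for every vertex $X$,
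$$\text{the numbers }z(X)-\zeta_Y\text{ and }Y_eX_e\ (e\in J)\text{ are all zero or include both signs.}\tag{5.3}$$
Let $J_0=\{e\in J:X_e=0\}$, and induct on $|J\setminus J_0|$. The only case needing proof is that $J_0\ne J$ and all $Y_eX_e$ with $e\in J\setminus J_0$ equal one sign $\delta$.

Extend $J_0$ to a basis $I$ of the zero set of $X$, and put $B=I\cup\{g\}$. As a proper subset of a circuit, $J_0\cup\{f,g\}$ is independent. Hence there is $b\in I\setminus J_0$ such that $B\setminus\{b\}$ does not span $f$. On the line spanned by $I\setminus\{b\}$, the function $\varphi_f$ is therefore nonconstant.

Move from $X$ along this line with $Z_f=\delta$. Since $Z\perp Y$, some $e\in J\setminus J_0$ has $Z_e=-X_e$, so $\varphi_e$ moves toward zero. Stop at the first point where some $\varphi_e$ with $e\in J\setminus J_0$ vanishes. This is a vertex $X'$ with more zeros on $J$, and with $Y_eX'_e\in\{0,\delta\}$ on $J$. By (5.2) and induction,
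$$\delta z(X)<\delta z(X')\le\delta\zeta_Y.$$
This proves (5.3).

*The ring.* Take one circuit $Y$ with $Y_f\ge0$, and one cocircuit $X$ with $X_g\ge0$, from each opposite pair. Define pairs of integers, indexed by $f,g$:
$$\xi^X=\begin{cases}(z(X),1),&X_g=1,\\(X_f,0),&X_g=0,\end{cases}\qquad\eta^Y=\begin{cases}(1,-\zeta_Y),&Y_fY_g\ne0,\\(Y_f,Y_g),&Y_fY_g=0.\end{cases}$$
Their signs are $(X_f,X_g)$ and $(Y_f,Y_g)$. The numbers $\eta^Y\!\cdot\xi^X$ and $Y_eX_e$, for $e\ne f,g$, are all zero or include both signs. This is (5.3) if $X_gY_fY_g\ne0$. Otherwise the dot product has at most one nonzero term, and it is $X\perp Y$.

Introduce a symbol $o$ to stand for both $f$ and $g$. There are then positive rationals $\kappa$ with
$$\kappa_{YoX}\,\eta^Y\!\cdot\xi^X+\sum_{e\ne f,g}\kappa_{YeX}Y_eX_e=0.\tag{5.4}$$
Form a table with three levels $Y\prec e\prec X$, where $e\in(E\setminus\{f,g\})\cup\{o\}$. Let each $H(p,q)$ have one positive basis vector $m_{pq}$, and put $m_{Ye}m_{eX}=\kappa_{YeX}m_{YX}$. By Proposition 2.2.3, the ring $R(H)$ is ordered.

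Let $A$ have one column for each $X$, with entries $X_em_{eX}$ at the constraints and $\xi^Xm_{oX}$ at $f,g$. This column has sign vector $X$. The row with entries $Y_em_{Ye}$ and $\eta^Ym_{Yo}$ has sign vector $Y$, and it annihilates $A$ by (5.4). By Lemma 2.1.1, $A$ realizes $\mathcal M$. In the column of a vertex $X$, the entry at $f$ is $z(X)$ times the entry at $g$. $\square$

## 5.5 Conclusion

The ability to pivot, with a sign for every tableau entry, does not give termination. Objective values in the ordered ring can be arranged exactly in the Euclidean case. In particular, a non-Euclidean program has no realization in which every vertex is scaled to $A_gx=1$, so the homogeneous form of Corollary 3.3.2 cannot be dropped.

# 6 Future Direction

We have not determined which oriented matroids have a realization with every vertex scaled to $A_gx=1$, or with a prescribed basis submatrix invertible over the ordered ring. We also do not know which orientations of non-uniform matroids are realizable over ordered subrings of division rings.

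# Bibliography

[Bar07] D. Bartl. Farkas' Lemma, other theorems of the alternative, and linear programming in infinite-dimensional spaces: a purely linear-algebraic approach. *Linear Multilinear Algebra*, 55:327–353, 2007.

[BB19] M. Baker and N. Bowler. Matroids over partial hyperstructures. *Adv. Math.*, 343:821–863, 2019.

[BLV78] R. G. Bland and M. Las Vergnas. Orientability of matroids. *J. Combin. Theory Ser. B*, 24:94–123, 1978.

[BLVS+99] A. Björner, M. Las Vergnas, B. Sturmfels, N. White, and G. M. Ziegler. *Oriented Matroids*. Cambridge University Press, second edition, 1999.

[Che53] C. G. Chehata. On an ordered semigroup. *J. London Math. Soc.*, 28:353–356, 1953.

[Chi13] T. Chih. *Abstracted Primal-Dual Affine Programming*. Ph.D. thesis, University of Montana, 2013.

[Chi15] T. Chih. Generalized affine programming & duality gap with non-division rings. arXiv:1504.02501, 2015.

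[Dre86] A. W. M. Dress. Duality theory for finite and infinite matroids with coefficients. *Adv. Math.*, 59:97–123, 1986.

[Fuk82] K. Fukuda. *Oriented Matroid Programming*. Ph.D. thesis, University of Waterloo, 1982.

[Lam01] T. Y. Lam. *A First Course in Noncommutative Rings*. Springer, second edition, 2001.

[Mal37] A. Malcev. On the immersion of an algebraic ring into a field. *Math. Ann.*, 113:686–691, 1937.

[Man82] A. Mandel. *Topology of Oriented Matroids*. Ph.D. thesis, University of Waterloo, 1982.

[PvZ11] R. A. Pendavingh and S. H. M. van Zwam. Representing some non-representable matroids. arXiv:1106.3088, 2011.

[Roc69] R. T. Rockafellar. The elementary vectors of a subspace of $R^N$. In *Combinatorial Mathematics and Its Applications*, pages 104–127. University of North Carolina Press, 1969.

[Vin53] A. A. Vinogradov. On the theory of ordered semigroups (Russian). *Ivanov. Gos. Ped. Inst. Uč. Zap. Fiz.-Mat. Nauki*, 4:19–21, 1953.
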